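\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\cbf}{\mathbf{c}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Optimal Candidate Lists and Approximate Prices in Budget-Constrained Product-Mix Auctions}
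\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider envy-free revenue maximization in the budget-constrained Product-Mix auction with $m$ bids, $n$ goods and a monotone convex cost function. The known algorithm examines up to $m^n n!$ candidate prices. We show that, with oracle access to the costs, exactly $\binom{m+n-1}{n}$ revenue evaluations are necessary and sufficient for a deterministic algorithm to find the optimal revenue in the worst case. We then avoid this barrier by approximation. If marginal costs are nondecreasing in all quantities, as they are for separable costs, and a positive lower bound on the optimum is given, a $(1-\varepsilon)$-approximation can be computed in time $O(1/\varepsilon)^n$ times a polynomial of fixed degree. Already for linear costs, the exponent cannot be reduced to $o(n)$ under the Exponential Time Hypothesis, and approximation within $n^{1-\eta}$ is NP-hard for every fixed $\eta\in(0,1)$.
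\end{abstract}

\section{Introduction}
The arctic Product-Mix auction sells several divisible substitute goods to bidders with budgets. It was developed for the government of Iceland \citep{klemperer} and has since been proposed for restructuring sovereign debt \citep[see][]{glv}. We consider a seller who has supply costs and looks for the most profitable envy-free outcome. Our model is that of \citet{fichtl}.

The goods are $1,\dots,n$, and $\mathcal{B}$ is a family of $m$ bids. A bid consists of per-unit values $\bbf\in\R^n_{\ge0}$ and a budget $\beta(\bbf)>0$. Every good has positive value for some bid, and $B$ denotes the sum of all budgets. At prices $\p\in\R^n_{>0}$, a bid wants a bundle $\x\in\R^n_{\geq 0}$ that maximizes $\langle\bbf-\p,\x\rangle$ subject to $\langle\p,\x\rangle\le\beta(\bbf)$. We treat unspent money as a dummy good $0$, with $b_0=p_0=1$ and $\e_0=\mathbf{0}$, while $\e_1,\dots,\e_n$ are the unit vectors. The bid \emph{demands} the goods in
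\[
G^{\bbf}(\p)=\{i\in\{0,\dots,n\}: b_i/p_i=\alpha_{\bbf}(\p)\},\qquad\text{where } \alpha_{\bbf}(\p)=\max_{0\le i\le n}b_i/p_i\ge1 .
\]
Its optimal bundles arise from dividing the budget among these goods. Thus the individual and aggregate demand sets are
\[
D^{\bbf}(\p)=\conv\{(\beta(\bbf)/p_i)\e_i: i\in G^{\bbf}(\p)\},\qquad D(\p)=\sum_{\bbf\in\mathcal{B}}D^{\bbf}(\p).
\]
An allocation is \emph{envy-free} at $\p$ if it gives each bid $\bbf$ a bundle in $D^{\bbf}(\p)$.

Supplying $\x$ costs $\psi(\x)$. Throughout, a \emph{cost function} is a convex, lower semi-continuous, coordinate-wise nondecreasing map $\psi:\R^n_{\ge0}\to\R\cup\{+\infty\}$ with $\psi(\mathbf{0})=0$. \emph{Revenue} means payments minus costs. The seller's problem is
\begin{equation}\label{eqn:problem}
\OPT=\max_{\p\in\R^n_{>0}}r(\p),\qquad\text{where } r(\p)=\max\{\langle\p,\x\rangle-\psi(\x):\x\in D(\p)\}.
\end{equation}
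Evaluating $r(\p)\in\R\cup\{-\infty\}$ is a convex optimization problem. The difficulty lies in the choice of $\p$.

\section{Contribution}
\citet{fichtl} proved that an algorithm of Klemperer and DotEcon solves Problem (\ref{eqn:problem}) by examining up to $m^n n!$ candidate prices. He asked for a hardness proof and for approximation algorithms. When the costs consist only of a supply limit for each good, competitive equilibrium prices maximize revenue \citep{fgl}. Equilibria can be computed in polynomial time \citep{vazirani,gtv}, also with separable piecewise-linear costs \citep{glv,bkl}. With costs, however, an equilibrium need not solve Problem (\ref{eqn:problem}). For example, under positive linear costs it has revenue zero. To our knowledge, $m^n n!$ is still the best bound stated for Problem (\ref{eqn:problem}); it is the one quoted by \citet{bkl}.

We obtain three results. Put
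\[
N=\binom{m+n-1}{n}.
\]
\begin{enumerate}
\item We replace $m^n n!$ by $N$ for all cost functions, and prove that this is best possible (Theorem \ref{thm:main}). On every instance, our candidates form the unique minimal list that works for all cost functions. Moreover, no deterministic algorithm with oracle access to the costs can always find $\OPT$ with fewer than $N$ evaluations, even if it chooses them adaptively.
\item We give an approximation scheme with running time $O(1/\varepsilon)^n$ times a polynomial whose degree does not depend on $n$ (Theorem \ref{thm:approx}). Its error is relative if marginal costs are nondecreasing in all quantities. For other cost functions, the error is a small fraction of the total payment. The scheme takes a positive lower bound on $\OPT$ as input, which is unnecessary for explicit piecewise-linear costs.
\item For linear costs, we prove NP-hardness of approximation within $n^{1-\eta}$. We also show that, under the Exponential Time Hypothesis (ETH), neither of the two algorithms can have its exponent reduced to $o(n)$ (Theorem \ref{thm:hard}).
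\end{enumerate}

Several ingredients are known. In logarithmic coordinates, our candidates are the vertices of a dual transportation polyhedron. The binomial bound on their number and the use of degree sequences of spanning trees go back to \citet{br}; see also \citet{ds}. \citet{provan} lists such vertices in time quadratic in their number. Our enumeration applies shortest augmenting paths with potentials \citep{ek}. Thus the upper bound in the first result adapts classical tools, and the main new point there is that no algorithm can improve on it.

\citet{hk} used geometric grids to obtain approximation schemes for pricing a constant number of items. Searching a full grid would raise the input length to a power proportional to $n$. We avoid this by guessing the revenue from each good and running a monotone iteration in the style of Tarski's fixed point theorem. The NP-hardness proof adapts the graph product and semi-induced matching argument of \citet{cln}. The ETH reduction uses two coordinates per clique vertex, as in hardness proofs for box problems \citep{gkww}.

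\section{The Exact Algorithm}
Like the algorithm of Klemperer and DotEcon, Algorithm \ref{alg:list} produces a list of prices at which $r$ is then evaluated. To compare it with arbitrary algorithms, we let an algorithm know all bids and budgets and learn about $\psi$ by \emph{queries} of two kinds. A price query $\p$ reveals the restriction of $\psi$ to $D(\p)$, and hence $r(\p)$ and all allocations attaining it. A bundle query $\x$ reveals $\psi(\x)$ and all subgradients of $\psi$ at $\x$.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Algorithm \ref{alg:list} reads only the values of the bids and outputs at most $N$ prices. It uses $O(n^2N\log(m+1))$ arithmetic operations and comparisons, and polynomial space. For all budgets and every cost function, one of these prices is optimal for Problem (\ref{eqn:problem}). Hence $N$ evaluations of $r$ solve the problem.
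\item[(b)] Fix any bids and budgets. If a set of prices contains an optimal price for every cost function, then it contains every price output by Algorithm \ref{alg:list}.
\item[(c)] For all $m,n\ge1$ there are $m$ bids on $n$ goods for which every deterministic algorithm needs, in the worst case over cost functions, $N$ queries to determine $\OPT$ and at least $N-1$ queries to name an optimal price. A randomized algorithm that names an optimal price with probability at least $2/3$ needs at least $2N/3-1$ queries in the worst case.
\end{enumerate}
\end{theorem}

We describe the candidates by a graph.

\begin{definition}
The \emph{demand graph} at $\p$ is the bipartite graph on $\mathcal{B}$ and $\{0,\dots,n\}$ that joins each bid to the goods it demands. We write $V$ for the set of prices whose demand graph is connected.
\end{definition}

The first lemma is a variant of Fichtl's reduction to intersections of indifference hyperplanes. We include a proof because we need the new price to be independent of the costs.

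\begin{lemma}\label{lem:dominate}
For every price $\p$ there is $\hat\p\in V$ with the following property. For every $\x\in D(\p)$, some $\hat\x\in D(\hat\p)$ satisfies $\hat\x\le\x$ and $\langle\hat\p,\hat\x\rangle=\langle\p,\x\rangle$. In particular, $r(\hat\p)\ge r(\p)$ for every cost function.
\end{lemma}
\begin{proof}
Suppose the demand graph has a component $C$ that does not contain good $0$. If $C$ is a single good $i$, lower $p_i$ to $\max_{\bbf}b_i/\alpha_{\bbf}(\p)>0$. Otherwise $C$ contains a bid. In that case, raise the prices of the goods in $C$ by a common factor until some bid in $C$ first demands a good outside $C$. This happens eventually, since $0\notin C$.

In both cases all edges are kept and the number of components decreases. An envy-free allocation stays envy-free if we keep the money spent along each edge fixed. Payments are then unchanged. No quantity increases, because only the price of an undemanded good can have fallen. We repeat until the graph is connected.
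\end{proof}

Next we give a formula for the prices in $V$. An \emph{assignment} is a map $\tau:\mathcal{B}\to\{0,\dots,n\}$. Its \emph{weight} is $\prod_{\bbf}b_{\tau(\bbf)}$, and its \emph{type} is the vector $\abf\in\Z^n_{\ge0}$ with $a_i=|\tau^{-1}(i)|$. Write $|\abf|=\sum_{i=1}^n a_i$, and for $|\abf|\le m$ let $W(\abf)$ be the largest weight of an assignment of type $\abf$. We call $\abf$ \emph{admissible} if $|\abf|\le m-1$ and $W(\abf+\e_i)>0$ for $i=0,\dots,n$. In this case we define
\begin{equation}\label{eqn:formula}
p^{\abf}_i=\frac{W(\abf+\e_i)}{W(\abf)}\qquad(i=1,\dots,n).
\end{equation}
For the two bids $(2,3)$ and $(5,4)$, for instance, the types $\mathbf{0},\e_1,\e_2$ give the prices $(5,4)$, $(2,3)$ and $(15/4,3)$. We say that $\p$ \emph{supports} $\tau$ if $\tau(\bbf)\in G^{\bbf}(\p)$ for all $\bbf$.

\begin{lemma}\label{lem:support}
If $\p$ supports an assignment $\tau$ of type $\abf$, then $\tau$ has weight
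\[
W(\abf)=\prod_{\bbf\in\mathcal{B}}\alpha_{\bbf}(\p)\prod_{i=1}^np_i^{a_i}>0.
\]
Moreover, every $\p\in V$ equals $\p^{\abf}$ for some admissible $\abf$. In particular, $|V|\le N$.
\end{lemma}
\begin{proof}
We have $b_i\le\alpha_{\bbf}(\p)p_i$, with equality for $i\in G^{\bbf}(\p)$. Multiplying over the bids shows that the displayed product bounds the weight of every assignment of type $\abf$ and equals the weight of $\tau$.

Now let $\p\in V$. Choose a spanning tree of its demand graph, and let $a_j+1$ be the degree of good $j\geq1$ in the tree. Root the tree at a good $i\in\{0,\dots,n\}$ and assign each bid to its parent. This assignment is supported by $\p$ and has type $\abf+\e_i$. Taking $i=1$ gives $|\abf|\le m-1$, and the first part gives $W(\abf+\e_i)=p_iW(\abf)>0$ for all $i$. Finally, exactly $N$ vectors $\abf\in\Z^n_{\ge0}$ satisfy $|\abf|\le m-1$.
\end{proof}

All quotients in (\ref{eqn:formula}) can be found by one path computation. Let $\tau$ have positive weight. Its \emph{exchange graph} has the nodes $0,\dots,n$. It has an arc $(i,j)$, $i\neq j$, whenever some bid with $\tau(\bbf)=i$ has $b_j>0$. The \emph{gain} $g_{ij}$ of this arc is the largest ratio $b_j/b_i$ among these bids, and one bid attaining it is chosen as its \emph{witness}. The gain of a walk is the product of the gains of its arcs. To \emph{shift} $\tau$ along a simple path or cycle, we move the witness of each of its arcs $(i,j)$ from $i$ to $j$. These witnesses are distinct, so the weight is multiplied by the gain.

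\begin{algorithm}[t]
\caption{list\_prices$(\abf,\tau,h)$}\label{alg:list}
\KwIn{An assignment $\tau$ of type $\abf$ and an index $h$. The first call has $\abf=\mathbf{0}$, $\tau\equiv0$, $h=1$.}
\If{some node of the exchange graph of $\tau$ is unreachable from $0$}{\textbf{return}\;}
For each $j$, find a simple path $Q_j$ from $0$ to $j$ of maximum gain $p_j$\;
Output $\p=(p_1,\dots,p_n)$\;
\If{$|\abf|<m-1$}{
\For{$j=h,\dots,n$}{
Shift $\tau$ along $Q_j$, call list\_prices$(\abf+\e_j,\tau,j)$, and undo the shift\;
}}
\end{algorithm}

\begin{lemma}\label{lem:step}
Let $|\abf|\le m-1$, and let $\tau$ have type $\abf$ and weight $W(\abf)>0$. All nodes of its exchange graph are reachable from $0$ if and only if $\abf$ is admissible. In this case, the vector $\p$ of maximum path gains equals $\p^{\abf}$ and lies in $V$. It supports $\tau$ and the shift of $\tau$ along each $Q_j$.
\end{lemma}
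\begin{proof}
Suppose the set $I$ of unreachable nodes is nonempty. Bids assigned outside $I$ have value zero for all goods in $I$. So only $\sum_{i\in I}a_i$ bids value a good in $I$, and $W(\abf+\e_j)=0$ for $j\in I$.

Suppose now that all nodes are reachable. Shifting along a cycle preserves the type, so no cycle has gain above $1$. Hence $p_j$ is also the maximum gain of a walk from $0$ to $j$, where $p_0=1$. It follows that $p_j\ge p_ig_{ij}$ on every arc, with equality on the arcs of the paths $Q_1,\dots,Q_n$. The inequalities give $b_j/p_j\le b_i/p_i$ for all $j$ whenever $\tau(\bbf)=i$, so $\p$ supports $\tau$. The equalities show that the witness of an arc of $Q_j$ demands both ends of that arc. Thus every good is connected to good $0$ in the demand graph, and $\p\in V$. They also show that $\p$ supports the shift along $Q_j$, which has type $\abf+\e_j$. Lemma \ref{lem:support} yields $W(\abf+\e_j)=p_jW(\abf)>0$.
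\end{proof}

Two propositions show that the list cannot be shortened. The first uses supply limits, for which \citet{fgl} showed that market-clearing prices maximize revenue. Here we need the maximizer to be unique.

\begin{proposition}\label{prop:unique}
Every $\p\in V$ is the only optimal price for some cost function.
\end{proposition}
\begin{proof}
Let each bid divide its budget equally among the goods in $G^{\bbf}(\p)$, and let $\x$ be the aggregate bundle. Put $\psi(\y)=0$ for $\y\le\x$ and $\psi(\y)=\infty$ otherwise. Consider a price $\q\ne\p$ and an envy-free allocation at $\q$ with total $\y\le\x$. For $i=0,\dots,n$, let $s_i$ and $s_i'$ be the money spent on good $i$ in the first and in the second allocation.

Let $J\subseteq\{0,\dots,n\}$ be the set of goods minimizing $q_i/p_i$. Since $q_0=p_0$ and $\q\neq\p$, the minimum is at most $1$ and $J$ is a proper subset. A bid that demands a good of $J$ at $\p$ demands only goods of $J$ at $\q$. By connectedness, one such bid also demands a good outside $J$ at $\p$. Therefore $\sum_{i\in J}s'_i>\sum_{i\in J}s_i$. But $s'_i=q_iy_i\le p_ix_i=s_i$ for $i\in J\setminus\{0\}$. So $0\in J$ and $s'_0>s_0$, which gives $\langle\q,\y\rangle=B-s'_0<B-s_0\le r(\p)$.
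\end{proof}

\begin{proposition}\label{prop:hidden}
For all $m,n\ge1$ there are $m$ bids with unit budgets and finite cost functions $\psi_0$ and $\psi_j$, $j\in\mathcal{K}$, where $|\mathcal{K}|=N$, with the following properties.
\begin{enumerate}
\item[(i)] For every query, the answers under $\psi_j$ and $\psi_0$ differ for at most one $j\in\mathcal{K}$.
\item[(ii)] The optimal revenue under each $\psi_j$, $j\in\mathcal{K}$, is larger than under $\psi_0$.
\item[(iii)] No price is optimal under two of the functions $\psi_j$, $j\in\mathcal{K}$.
\end{enumerate}
\end{proposition}

The construction is given in Appendix \ref{app:hidden}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) By induction, using Lemmas \ref{lem:support} and \ref{lem:step}, the assignment in every call has weight $W(\abf)>0$. A type is built by adding unit vectors in nondecreasing order of index. So each type occurs in at most one call, and there are at most $N$ calls. Moving bids to good $0$ keeps a weight positive, so every type below an admissible type is admissible. Hence every admissible type is reached, and by the two lemmas the set of output prices is exactly $V$. By Lemma \ref{lem:dominate}, it contains an optimal price.

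For each pair $(i,j)$, we store the positive ratios $b_j/b_i$ of the bids assigned to $i$ in a balanced search tree. A shift moves at most $n$ bids, and each move causes $O(n)$ updates. So shifting, undoing and reading off the exchange graph take $O(n^2\log(m+1))$ operations. In the first call all arcs leave node $0$, and the paths are single arcs. In any other call, the price $\q$ output by the parent call supports $\tau$. Hence the rescaled gains $g_{ij}q_i/q_j$ are at most $1$. Rescaling divides the gain of every path from $0$ to $j$ by $q_j$, so the multiplicative form of Dijkstra's algorithm finds all $Q_j$ in $O(n^2)$ operations. Building the initial trees fits within the claimed bound, as $N\ge m$. The recursion has depth at most $m$, and every gain computed is a product of $O(n)$ ratios of values. So the space is polynomial.

(b) This follows from Proposition \ref{prop:unique}, since the output set is $V$.

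(c) Use the bids of Proposition \ref{prop:hidden}, and run a deterministic algorithm that makes at most $q$ queries on $\psi_0$. By (i), it behaves identically on at least $N-q$ of the functions $\psi_j$. If it determines $\OPT$, then (ii) forces $q\ge N$. If it names a price, then by (iii) it is correct for at most $q+1$ of the $N$ functions $\psi_j$. This gives $q\ge N-1$. For a randomized algorithm, we apply the last bound to each outcome of its random choices and average. This gives $(q+1)/N\ge2/3$.
\end{proof}

\begin{remark}
The ratio $m^nn!/N$ is at least $n!$ and tends to $(n!)^2$ as $m\to\infty$. For $20$ bids and $10$ goods, the bound drops from about $3.7\cdot10^{19}$ to about $2\cdot10^7$. We also have $N\le2^{m+n-1}$ and $N\le(n+1)^{m-1}$. So the list is computed in polynomial time when the number of bids is fixed, as well as when the number of goods is fixed.
\end{remark}

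\section{The Approximation Scheme}
For fixed $n$, the number $N$ still has order $m^n$. We now remove this dependence at the cost of a small error. The idea is to split the revenue into one share per good and to guess these shares roughly. The number of guesses is $O(1/\varepsilon)^n$ times a polynomial, and each guess can be tested in polynomial time.

A cost function has \emph{nondecreasing marginal costs} if
\begin{equation}\label{eqn:marginal}
\psi(\x+t\e_i)-\psi(\x)\le\psi(\y+t\e_i)-\psi(\y)
\end{equation}
whenever $\x\le\y$, $t\ge0$ and $\psi(\y+t\e_i)<\infty$. All separable cost functions have this property. So do all sums $\sum_l\phi_l(\langle\mathbf{w}^l,\x\rangle)$ of one-dimensional cost functions with $\mathbf{w}^l\ge\mathbf{0}$, which can express shared resources and joint capacity limits.

In this section, bids and budgets are rational, and $\psi$ can be evaluated exactly in polynomial time at rational bundles. The input includes a rational number $\omega>0$, and $L$ denotes its total encoding length.

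\begin{theorem}\label{thm:approx}
Suppose that $\OPT\ge\omega$, and let $1/\varepsilon\geq 4$ be an integer. In time $(9/\varepsilon)^n\poly(L/\varepsilon)$ one can compute prices and an envy-free allocation whose revenue is at least
\begin{enumerate}
\item[(a)] $(1-3\varepsilon)\OPT$, if $\psi$ has nondecreasing marginal costs;
\item[(b)] $\OPT-3\varepsilon S$ for an arbitrary cost function, where $S$ is the total payment in any optimal solution.
\end{enumerate}
In case (a), one can also approximate Problem (\ref{eqn:problem}) within a factor $O(n/\log(n+1))$ in time $\poly(L)$. The degrees of the polynomials do not depend on $n$.
\end{theorem}

We use the following result of \citet{vazirani}; see also \citet{gtv}. \emph{For rational bids and budgets and a positive rational supply of each good, where each good is valued by some bid, one can compute in polynomial time positive prices and an envy-free allocation that sells exactly this supply.} It extends to supplies with zero entries, by deleting those goods and pricing them above all values. So every rational bundle lies in some $D(\p)$, and we can find such a $\p$ efficiently.

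The next lemma is the familiar fact that prices of substitutes rise when supply falls.

\begin{lemma}\label{lem:monotone}
If $\x\in D(\p)$, $\y\in D(\q)$ and $\x\le\y$, then $p_i\ge q_i$ for all $i$ with $x_i>0$.
\end{lemma}
\begin{proof}
Let $J=\{i:p_i<q_i\}$, so $0\notin J$. A bid that demands a good of $J$ at $\q$ demands only goods of $J$ at $\p$, and so spends its whole budget on $J$ at $\p$. Hence $\sum_{i\in J}p_ix_i\ge\sum_{i\in J}q_iy_i\ge\sum_{i\in J}q_ix_i$. This forces $x_i=0$ for all $i\in J$.
\end{proof}

In particular, the payment $s_i(\x)=p_ix_i$ for good $i$ is the same for all $\p$ with $\x\in D(\p)$. All bundles at which we evaluate $s_i$ below lie in some demand set.

Put $\varphi=\psi$ in case (a) and $\varphi=0$ in case (b), so that $\varphi$ satisfies (\ref{eqn:marginal}). Let $\x_{<i}=(x_1,\dots,x_{i-1},0,\dots,0)$. For $\varphi(\x)<\infty$, we define the \emph{share} of good $i$ as
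\[
f_i(\x)=s_i(\x)-\bigl(\varphi(\x_{<i}+x_i\e_i)-\varphi(\x_{<i})\bigr).
\]
The shares add up to $F(\x)=\sum_{i=1}^n s_i(\x)-\varphi(\x)\le B$, and $f_i(\x)=0$ if $x_i=0$.

\begin{lemma}\label{lem:share}
Let $\x\le\y$ and $\varphi(\y)<\infty$. If $x_i=\lambda y_i$ with $\lambda\in[0,1]$, then $f_i(\x)\ge\lambda f_i(\y)$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:monotone} gives $s_i(\x)\ge\lambda s_i(\y)$. By (\ref{eqn:marginal}) and then by convexity,
\[
\varphi(\x_{<i}+x_i\e_i)-\varphi(\x_{<i})\le\varphi(\y_{<i}+\lambda y_i\e_i)-\varphi(\y_{<i})\le\lambda\bigl(\varphi(\y_{<i}+y_i\e_i)-\varphi(\y_{<i})\bigr).
\]
Subtracting proves the claim.
\end{proof}

Let $H\ge1$ be the smallest number such that all positive values lie in $[1/H,H]$. We restrict quantities to the grid
\[
\Gamma=\{0\}\cup\Bigl(\Bigl\{\frac{\varepsilon\omega}{nH}(1+\varepsilon)^t: t\in\Z_{\ge0}\Bigr\}\cap[0,BH^{2n}]\Bigr).
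\]
Its size and the encoding length of its elements are polynomial in $L/\varepsilon$. Algorithm \ref{alg:targets} searches $\Gamma^n$ for a bundle with prescribed shares.

\begin{algorithm}[t]
\caption{meet\_targets}\label{alg:targets}
\KwIn{Targets $\theta_1,\dots,\theta_n\ge0$}
\KwOut{A bundle $\x\in\Gamma^n$ with $f_i(\x)\ge\theta_i$ for all $i$, or FAIL}
Set $\x=\mathbf{0}$\;
\While{$f_i(\x)<\theta_i$ for some $i$}{
\lIf{$x_i=\max\Gamma$}{\textbf{return} FAIL}
Raise $x_i$ to the next element of $\Gamma$\;
\lIf{$\varphi(\x)=\infty$}{\textbf{return} FAIL}
}
\textbf{return} $\x$\;
\end{algorithm}

\begin{proposition}\label{prop:targets}
Algorithm \ref{alg:targets} runs in time $\poly(L/\varepsilon)$. If some $\y\in\Gamma^n$ satisfies $\varphi(\y)<\infty$ and $f_i(\y)\ge\theta_i$ for all $i$, then it returns a bundle $\x\le\y$ that meets all targets.
\end{proposition}
\begin{proof}
There are at most $n|\Gamma|$ iterations. Each needs one computation of market-clearing prices and $O(n)$ values of $\varphi$. We claim that $\x\le\y$ holds throughout. If $\x\le\y$ and $x_i=y_i$, then Lemma \ref{lem:share} with $\lambda=1$ gives $f_i(\x)\ge f_i(\y)\ge\theta_i$. So the algorithm only selects coordinates with $x_i<y_i$, and raising such a coordinate by one grid step preserves $\x\le\y$. It follows that neither failure can occur.
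\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
For every $T\in\{\omega,2\omega,4\omega,\dots\}$ with $T\le B$ and every $\z\in\Z^n_{\ge0}$ with $|\z|\le2n/\varepsilon$, run Algorithm \ref{alg:targets} with targets $\theta_i=z_i\varepsilon T/n$. Among $\mathbf{0}$ and the returned bundles, choose one with the largest revenue $\sum_is_i(\x)-\psi(\x)$, and output its prices and allocation. The number of vectors $\z$ is
\[
\binom{2n/\varepsilon+n}{n}\le\bigl(e(2/\varepsilon+1)\bigr)^n\le(9/\varepsilon)^n,
\]
which gives the running time.

Take an optimal solution with total payment $S$. By Lemma \ref{lem:dominate}, we may assume that its price $\p^*$ lies in $V$. Let $\y^*$ be its aggregate bundle and $F^*=F(\y^*)$. Then $F^*=\OPT$ in case (a) and $F^*=S$ in case (b), so $F^*\ge\omega$. Each $p^*_i$ is a product of at most $n$ ratios of positive values, so $y^*_i\le B/p_i^*\le BH^{2n}$.

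We round $\y^*$ down to a bundle $\y\in\Gamma^n$. If $f_i(\y^*)<\varepsilon\omega/n$, put $y_i=0$. Otherwise good $i$ is sold, so $p_i^*\le H$ and $\varepsilon\omega/n\le f_i(\y^*)\le Hy_i^*$. Then we can choose $y_i\in\Gamma$ with $(1-\varepsilon)y^*_i\le y_i\le y^*_i$. By Lemma \ref{lem:share}, all shares of $\y$ are nonnegative, and
\[
F(\y)\ge(1-\varepsilon)(F^*-\varepsilon\omega)\ge(1-2\varepsilon)F^*.
\]
Choose $T$ from our range with $T\le\max\{F(\y),\omega\}<2T$, and put $z_i=\lfloor nf_i(\y)/(\varepsilon T)\rfloor$. Then $|\z|\le2n/\varepsilon$, and $\y$ meets the corresponding targets. By Proposition \ref{prop:targets}, this run returns a bundle $\x\le\y\le\y^*$ with
\[
F(\x)\ge F(\y)-\varepsilon T\ge\min\{(1-\varepsilon)F(\y),\,F(\y)-\varepsilon\omega\}\ge(1-3\varepsilon)F^*.
\]
This proves (a). In case (b) we have $\psi(\x)\le\psi(\y^*)$, so the revenue of $\x$ is at least $(1-3\varepsilon)S-\psi(\y^*)=\OPT-3\varepsilon S$.

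For the last claim, let $k=\lceil\log_2(n+1)\rceil$ and divide the goods into $\lceil n/k\rceil$ blocks of size at most $k$. On some block, the shares of $\y^*$ sum to at least $\OPT/\lceil n/k\rceil$. By Lemma \ref{lem:share}, these shares do not decrease when all other quantities are set to zero. So the auction restricted to this block has optimal revenue at least $\OPT/\lceil n/k\rceil\ge\omega/n$. We run the scheme on each block with $\varepsilon=1/6$ and lower bound $\omega/n$, price the other goods above all values, and keep the best outcome. This takes time $54^k\poly(L)=\poly(L)$.
\end{proof}

\begin{remark}
Suppose $\psi$ is given by a rational linear program, as stepwise marginal costs are. Then $\OPT=r(\p^*)$ with $\p^*\in V$ is the value of a linear program of polynomial size. It is therefore zero or at least $2^{-\poly(L)}$, and the latter number can serve as $\omega$. The scheme never returns negative revenue, so for such costs Theorem \ref{thm:approx} needs no assumption on $\OPT$.
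\end{remark}

The next theorem, proved in Appendix \ref{app:hard}, limits further improvements even when the costs are given explicitly.

\begin{theorem}\label{thm:hard}
The following statements hold for linear cost functions.
\begin{enumerate}
\item[(a)] For every fixed $\eta\in(0,1)$, it is NP-hard to approximate $\OPT$ within a factor $n^{1-\eta}$.
\item[(b)] Assume ETH, and let $f$ be any computable function. No algorithm computes $\OPT$ in time $f(n)L^{o(n)}$. No algorithm, given $\varepsilon$, computes a $(1-\varepsilon)$-approximation in time $f(n)(L/\varepsilon)^{o(n)}$.
\end{enumerate}
\end{theorem}

\section{Conclusion}
With oracle access to the costs, finding the optimal revenue of the arctic Product-Mix auction deterministically takes exactly $\binom{m+n-1}{n}$ evaluations in the worst case. Approximation removes the number of bids from the exponential part of the running time, and under ETH the remaining exponent has the right order. We leave open whether a relative error $\varepsilon$ can be achieved in time $f(n,\varepsilon)\poly(L)$ for convex costs that violate (\ref{eqn:marginal}).

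\appendix
\section{Proof of Proposition \ref{prop:hidden}}\label{app:hidden}
We construct a market with $N$ candidate prices and single out one demanded bundle at each of them. We then find a cost function that can be lowered near any one of these bundles without losing convexity.

Let $\delta>0$ be small, and put $t_l=1+\delta/l^2$ for $l=1,\dots,m$. Bid $l$ has budget $1$ and value $(t_l)^i$ for good $i$. Let
\[
\mathcal{K}=\{k\in\Z^n: m\ge k_1\ge\dots\ge k_n\ge1\},
\]
so that $|\mathcal{K}|=N$. With the conventions $k_0=m$ and $k_{n+1}=0$, define for $k\in\mathcal{K}$ and $i=1,\dots,n$
\[
p^k_i=t_{k_1}\cdots t_{k_i},\qquad c^k_i=\frac1{p^k_i},\qquad x^k_i=\frac{k_i-k_{i+1}}{p^k_i}.
\]
Note that $\langle\p^k,\x^k\rangle=k_1\ge1$ and $x^k_n>0$. The polynomials $p^k_n$ in $\delta$ are pairwise distinct, because their roots, counted with multiplicity, determine $k$. So their values are pairwise distinct for all small $\delta>0$.

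The first lemma provides the affine functions from which the costs are built.

\begin{lemma}\label{lem:affine}
For all small $\delta>0$ we have $V=\{\p^k:k\in\mathcal{K}\}$ and $\x^k\in D(\p^k)$. Moreover, there are affine functions $\ell_k$ with gradient $\cbf^k$ and $\ell_k(\mathbf{0})<0$ such that
\begin{align}
\langle\p^k,\x\rangle-\ell_k(\x)&\le\tfrac12\quad\text{for all }\x\in D(\p^k),\text{ with equality at }\x^k,\label{eqn:own}\\
\langle\p^j,\x^j\rangle-\ell_k(\x^j)&>\tfrac12\quad\text{for all }j\ne k.\label{eqn:other}
\end{align}
\end{lemma}
\begin{proof}
At prices $\p^k$, passing from good $i-1$ to good $i$ multiplies the value-to-price ratio of bid $l$ by $t_l/t_{k_i}$. This factor is nonincreasing in $i$, and it is at least $1$ exactly when $l\le k_i$. For $l=k_i$ it equals $1$, so bid $k_i$ demands both $i-1$ and $i$. Thus $\p^k\in V$. These $N$ prices are distinct, so they exhaust $V$ by Lemma \ref{lem:support}.

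The highest-numbered good demanded by bid $l$ is the good $i\in\{0,\dots,n\}$ with $k_{i+1}<l\le k_i$. If each bid spends its budget on this good, the aggregate bundle is $\x^k$. One unit of money spent on good $i$ contributes $1-(p^k_i)^{-2}$ to $\langle\p^k-\cbf^k,\x\rangle$, and this amount increases with $i=0,\dots,n$. Hence $\x^k$ maximizes $\langle\p^k-\cbf^k,\x\rangle$ over $D(\p^k)$.

Let $\pi(j,k)=\langle\p^j-\cbf^k,\x^j\rangle$. Expanding in $\delta$ and exchanging the order of summation gives
\[
\pi(j,k)=\sum_{i=1}^n(j_i-j_{i+1})\Bigl(1-\frac1{p^j_ip^k_i}\Bigr)=\delta\sum_{h=1}^nj_h\Bigl(\frac1{j_h^2}+\frac1{k_h^2}\Bigr)+O(\delta^2).
\]
Consequently,
\[
\pi(j,k)-\pi(k,k)=\delta\sum_{h=1}^n\frac{(j_h-k_h)^2}{j_hk_h^2}+O(\delta^2).
\]
As $\mathcal{K}$ is finite, for small $\delta$ we have $\pi(k,k)<\frac12$ for all $k$ and $\pi(j,k)>\pi(k,k)$ for all $j\ne k$. The functions $\ell_k(\x)=\langle\cbf^k,\x\rangle+\pi(k,k)-\frac12$ have the required properties.
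\end{proof}

Fix such a $\delta$. The second lemma will ensure that a query sees the surroundings of at most one bundle $\x^k$.

\begin{lemma}\label{lem:balls}
There is $\rho\in(0,1]$ such that the closed Euclidean balls $U_k$ of radius $\rho$ around the bundles $\x^k$ are pairwise disjoint, and no set $D(\p)$ meets two of them.
\end{lemma}
\begin{proof}
If $\x^k\in D(\p)$, then Lemma \ref{lem:monotone}, applied in both directions, gives $p_n=p^k_n$. So no $D(\p)$ contains both $\x^j$ and $\x^k$ for $j\neq k$. In particular, these bundles are distinct, and small balls around them are disjoint.

Suppose the second assertion fails for arbitrarily small $\rho$. Then there are $j\ne k$, prices $\q^\nu$ and bundles $\y^\nu,\z^\nu\in D(\q^\nu)$ with $\y^\nu\to\x^j$ and $\z^\nu\to\x^k$. Capping all prices at a number above all values does not change demand, so we may assume that the $\q^\nu$ are bounded. Their coordinates are also bounded away from zero. Otherwise the optimal utility of a bid would be unbounded, although that bid has an optimal bundle below $\y^\nu$. So we may pass to a subsequence with $\q^\nu\to\q\in\R^n_{>0}$. For large $\nu$ we have $G^{\bbf}(\q^\nu)\subseteq G^{\bbf}(\q)$ for all $\bbf$. Taking limits along a subsequence on which the spending of every bid converges gives $\x^j,\x^k\in D(\q)$, a contradiction.
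\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hidden}]
By Lemma \ref{lem:affine}, we can choose $0<\kappa\le\min_{k,i}c^k_i$ so small that, for all $k$ and all $j\neq k$,
\begin{equation}\label{eqn:kappa}
\ell_k(\mathbf{0})+\kappa(1+\|\x^k\|)\le0,\qquad
\langle\p^j,\x^j\rangle-\ell_k(\x^j)-\kappa(1+\|\x^j-\x^k\|)\ge\tfrac12 .
\end{equation}
Define
\[
h_k(\x)=\ell_k(\x)+\kappa\max\{\|\x-\x^k\|,\rho\},\qquad h^-_k(\x)=\ell_k(\x)+\kappa\|\x-\x^k\|.
\]
These functions are convex, and they are nondecreasing because $\kappa\le c^k_i$. Let $\psi_0=\max\{0,\max_kh_k\}$, and let $\psi_j$ be the same maximum with $h_j$ replaced by $h^-_j$. By (\ref{eqn:kappa}), all of them vanish at $\mathbf{0}$, so they are cost functions.

The functions $\psi_j$ and $\psi_0$ agree outside the closed ball $U_j$. Lemma \ref{lem:balls} therefore gives (i) for both kinds of query.

By (\ref{eqn:own}), we have $r(\p^k)\le\frac12-\kappa\rho$ under $\psi_0$ for all $k$, and under $\psi_j$ for all $k\ne j$. On the other hand, (\ref{eqn:own}), (\ref{eqn:kappa}) and $\langle\p^j,\x^j\rangle\ge1$ show that every term of the maximum defining $\psi_j(\x^j)$ is at most $\langle\p^j,\x^j\rangle-\frac12$. So $r(\p^j)\ge\frac12$ under $\psi_j$. Since $V$ always contains an optimal price, (ii) follows.

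Finally, if $\p$ is optimal under $\psi_j$, then so is the price $\hat\p\in V$ from Lemma \ref{lem:dominate}. Hence $\hat\p=\p^j$. As $\hat\p$ does not depend on the cost function, this proves (iii).
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}
With linear costs, the revenue is the sum of the \emph{contributions} of the bids. The contribution of a bid is its payment minus the cost of its bundle.

\begin{proof}[Proof of (a)]
For every fixed $\theta\in(0,1)$, it is NP-hard to approximate the independence number $\alpha$ of a graph on $v$ vertices within a factor $v^{1-\theta}$ \citep{zuckerman}. Fix an integer $k>2/\eta$. The goods are the $n=v^k$ ordered $k$-tuples of vertices, numbered arbitrarily. Write $i\sim j$ if the tuples $i$ and $j$ are adjacent in at least one coordinate. A set of tuples is independent for $\sim$ exactly when all its projections are independent. So the independence number of $\sim$ is $\alpha^k$.

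Let $\psi(\x)=\sum_jx_j$, $\mu_i=(2n)^{-i}$ and $S_i=\{i\}\cup\{j:j\sim i\}$. For $i=1,\dots,n$, bid $i$ has budget $1/\mu_i$. It has value $1/(1-\mu_i)$ for the goods in $S_i$ and value zero for the others. Call $w_j=1-1/p_j$ the margin of good $j$. Bid $i$ buys only goods of smallest margin in $S_i$, and only if this margin is at most $\mu_i$. Its contribution is its payment times this margin, so it is at most $1$. We claim that
\begin{equation}\label{eqn:sandwich}
\alpha^k\le\OPT\le\alpha^k+kv+1.
\end{equation}

For the lower bound, let $I$ be independent for $\sim$. Set $w_j=\mu_j$ for $j\in I$, and price the other goods above all values. Each bid $i\in I$ can spend its budget on good $i$ and contribute $1$. All other contributions are nonnegative.

For the upper bound, fix an envy-free outcome. Call a bid \emph{large} if it contributes at least $1/n$. The other bids contribute at most $1$ in total. A large bid $i$ buys a good $g(i)$ of smallest margin in $S_i$, and $\mu_i/n\le w_{g(i)}\le\mu_i$. For large bids $i<i'$ we get $w_{g(i')}\le\mu_i/(2n)<w_{g(i)}$, so $g(i')\not\sim i$. Hence the large bids with $g(i)=i$ form an independent set, and there are at most $\alpha^k$ of them. For every other large bid $i$, choose a coordinate in which $i$ and $g(i)$ are adjacent. Label the bid by this coordinate together with the entry of $i$ in it. If $i<i'$ had the same label, then $g(i')\sim i$ would follow. So there are at most $kv$ such bids, which proves (\ref{eqn:sandwich}).

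By (\ref{eqn:sandwich}), $\alpha^k\le\OPT\le(kv+2)\alpha^k$. Taking $k$-th roots turns an approximation of $\OPT$ within $n^{1-\eta}$ into an approximation of $\alpha$ within $v^{1-\eta}(kv+2)^{1/k}$. For large $v$ this is at most $v^{1-\eta/2}$. The construction has polynomial size, as $k$ is fixed.
\end{proof}

\begin{proof}[Proof of (b)]
Under ETH, there is no computable $f$ for which the existence of a $k$-clique in a graph with vertices $1,\dots,v$ can be decided in time $f(k)v^{o(k)}$ \citep{chkx}. Given such a graph with $k\le v$, we use the $n=2k$ goods $1,\bar1,\dots,k,\bar k$ and write $z_g=1/p_g$.

A \emph{clause} is a disjunction of conditions $z_g\ge d_g$ on distinct goods, with positive integers $d_g$. We represent it by a bid with value $1/d_g$ for these goods and value zero for the others. This bid may spend its whole budget if the clause holds, and it buys nothing otherwise. We use three groups of clauses:
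\begin{enumerate}
\item $z_g\ge1$, for every good $g$;
\item $(z_i\ge u+1)\vee(z_{\bar i}\ge v+1-u)$, for every $i$ and every vertex $u$;
\item $(z_i\ge u+1)\vee(z_{\bar i}\ge v+2-u)\vee(z_j\ge u'+1)\vee(z_{\bar j}\ge v+2-u')$, for all $i<j$ and all vertices $u,u'$ that are equal or nonadjacent.
\end{enumerate}
Let $C$ be the number of clauses in the last two groups. Their bids have budget $1$, and the bids of the first group have budget $M=2Cv$. Put $K=k(v+1)$, $\gamma=1/(M(K+1))$ and $\psi(\x)=\gamma\sum_gx_g$.

For vertices $u_1,\dots,u_k$, consider the point with $z_i=u_i$ and $z_{\bar i}=v+1-u_i$. It satisfies the first two groups. It violates a clause of the third group exactly when $u_i=u$ and $u_j=u'$. So it satisfies all clauses if and only if $u_1,\dots,u_k$ form a $k$-clique. In that case all bids can spend their budgets, and the total quantity sold is at most $MK+Cv=M(K+\frac12)$. Thus a $k$-clique implies
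\[
\OPT\ge B-1+\frac1{2K+2}.
\]

Suppose there is no $k$-clique, and consider any envy-free outcome. If some clause fails, the revenue is at most $B-1$. Otherwise the numbers $\lfloor z_g\rfloor$ also satisfy all clauses. The first two groups give $\lfloor z_i\rfloor+\lfloor z_{\bar i}\rfloor\ge v+1$ for each $i$. Equality for all $i$ would yield a $k$-clique, so $\sum_gz_g\ge K+1$. The bid for the clause $z_g\ge1$ contributes at most $M(1-\gamma z_g)$. Indeed, it must spend its whole budget if $z_g>1$, and for $z_g=1$ the bound holds because $\gamma\le1$. Every other bid contributes at most its budget. So the revenue is at most $B-\gamma M(K+1)=B-1$, and $\OPT\le B-1$.

Since $\OPT\le B$, a $(1-\varepsilon)$-approximation with $\varepsilon=1/(B(2K+3))$ distinguishes the two cases. Setting all prices to $1$ shows that $\OPT\ge1$, so we may take $\omega=1$. Both $L$ and $1/\varepsilon$ are bounded by a fixed polynomial in $v$, and $n=2k$. Either algorithm in the statement would therefore contradict ETH.
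\end{proof}

\end{document}
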